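# Ziv-Zakai-type error bounds for parameters in metric and normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Ziv-Zakai bound for general statistical models from a real parameter of interest to one in any separable metric space. In normed spaces, binary tests alone are shown to give Gaussian lower bounds for every norm and every nondecreasing distortion function, sharp up to constants that do not depend on the dimension.

## I. Introduction

Ziv-Zakai bounds convert the error probabilities of hypothesis tests into lower bounds on the Bayesian error [1–3]. Tsang [4] allowed an arbitrary parameter space $\Theta$, but his parameter of interest $\beta(\theta)$ is a real number. The vector bounds of Refs. [2, 3] also treat one linear functional at a time, which suits quadratic losses but not the maximum norm or the operator norm. Fano-type bounds handle general losses through a packing or a volume at one scale [5–7]. The closest result for arbitrary norms is due to Pathak and Zhivotovskiy [8], who build on work of Zadik [9] and Liu [10]. They show that a centered random vector whose translates have quadratically bounded relative entropy has an expected norm at least a constant times that of a Gaussian vector.

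This paper proves three bounds. Theorem 1 lets $\beta$ take values in a metric space and contains Tsang's theorem as its two-leaf case. Theorem 2 evaluates it for an arbitrary norm. Unlike Ref. [8], it bounds the error probability and allows infinite relative entropy. Theorem 3 compares the entire distribution of the error norm with a Gaussian one, a conclusion that is false under the hypothesis of Ref. [8]. The constants in Theorems 2 and 3 are universal but large.

## II. Main results

Let $X\in\Theta$ have prior $\pi$. Given $X=\theta$, let the observation $Y$ have law $P_\theta$ on a standard Borel space. The parameter of interest $\beta(X)$ and the estimator $\check\beta(Y)$ take values in a separable metric space $(E,\rho)$. All maps are measurable. For a nondecreasing differentiable $D$ with $D(0)=0$, write
$$
R\equiv\rho(\check\beta(Y),\beta(X)),\qquad \mathsf E\equiv\mathbb E D(R)=\int_0^\infty dr\,\dot D(r)\Pr(R\ge r).\tag{2.1}
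$$
For weights $q_j\ge0$, define
$$
\Pi(\theta_1,\dots,\theta_M;q_1,\dots,q_M)\equiv\inf_\delta\sum_jq_jP_{\theta_j}(\delta(Y)\ne j),
$$
where $\delta$ ranges over decision rules. This is the minimum error probability when the weights sum to one. The valley-filling operator is $\mathcal Vg(t)\equiv\sup_{t'\ge t}g(t')$.

A *tree* starts from a finite set $\mathcal U$ of functions $u:E\to\mathbb R$, its root. Every node $A\subseteq\mathcal U$ with more than one element is *internal* and is partitioned into $M_A\ge2$ children $B$. Put $p_{\mathcal U}=1$, $p_B=p_A/M_A$, and $\bar u=\sum_up_{\{u\}}u$. We require every $u-\bar u$ to be 1-Lipschitz.

Extending the terminology of Ref. [4], a *flock* with margin $t_A>0$ at an internal node $A$ consists of a measure space $(\Omega,\mu)$, offsets $b_u:\Omega\to\mathbb R$ for $u\in A$, and a density $f_B\ge0$ and a map $T_B:\Omega\to\Theta$ for each child $B$. They must satisfy
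$$
(f_B\mu)T_B^{-1}\le\pi,\tag{2.2}
$$
$$
u(\beta(T_B\omega))-b_u(\omega)\ge u'(\beta(T_B\omega))-b_{u'}(\omega)+t_A\tag{2.3}
$$
for all $u\in B$, $u'\in A\setminus B$, and $f_B\mu$-almost every $\omega$. Define
$$
g_A\equiv\frac1{M_A-1}\int d\mu(\omega)\,\Pi\big((T_B\omega)_B;(f_B(\omega))_B\big),\qquad w_A\equiv p_At_A\Big(1-\frac1{M_A}\Big),
$$
and $W\equiv\sum_Aw_A$. Sums over $A$ run over internal nodes.

**Theorem 1.** *For each $r>0$, choose a tree and flocks with $W\ge r$. Let $r_-$ be the largest number strictly below $r$ of the form $\sum_Ak_Ap_At_A/M_A$ with $k_A\in\{0,\dots,M_A-1\}$. Put*
$$
\zeta(r)\equiv\frac{(\sum_Aw_Ag_A-r_-)_+}{W-r_-},
$$
*or $\zeta(r)\equiv0$ if no choice is made. Then every estimator satisfies $\Pr(R\ge r)\ge\zeta(r)$ and*
$$
\mathsf E\ge\mathsf Z\equiv\int_0^\infty dr\,\dot D(r)\,\mathcal V\zeta(r).\tag{2.4}
$$
*If instead the tree is fixed and each internal node has a flock for every margin $t$, then*
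$$
\mathbb ER\ge\sum_Ap_A\Big(1-\frac1{M_A}\Big)\int_0^\infty dt\,\mathcal Vg_A(t).\tag{2.5}
$$

*Proof.* For any node put $\eta_A\equiv\max_{u\in A}[u(\check\beta)-u(\beta)]$. For a child $B$ of $A$ put $\Delta_B\equiv\eta_A-\eta_B\ge0$. The sum over all nonroot nodes telescopes:
$$
\sum_Bp_B\Delta_B=\eta_{\mathcal U}-\sum_up_{\{u\}}\eta_{\{u\}}=\max_u\big[(u-\bar u)(\check\beta)-(u-\bar u)(\beta)\big]\le R.\tag{2.6}
$$

Fix $A$ and $\omega$. Consider the rule that finds a maximizer $\hat u\in A$ of $u(\check\beta(Y))-b_u(\omega)$ and reports the child containing it. Suppose that $X=T_B\omega$ but $\hat u\notin B$. For each $u\in B$, adding the inequality $\hat u(\check\beta)-b_{\hat u}\ge u(\check\beta)-b_u$ to Eq. (2.3) with $u'=\hat u$ gives $\eta_{\{\hat u\}}\ge\eta_{\{u\}}+t_A$. A wrong decision therefore forces $\Delta_B\ge t_A$. Summing over the children of $A$ and using Eq. (2.2),
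$$
\sum_B\Pr(\Delta_B\ge t_A)\ge\int d\mu\sum_Bf_B\Pr(\Delta_B\ge t_A\mid X=T_B\omega)\ge(M_A-1)g_A.\tag{2.7}
$$
The left side is nonincreasing in the margin. Integrating over the margin and using Eq. (2.6) proves Eq. (2.5).

Now let $k_A$ count the children with $\Delta_B\ge t_A$. Some child has $\Delta_B=0$, so $k_A\le M_A-1$. Hence $N\equiv\sum_Ak_Ap_At_A/M_A$ satisfies $N\le W$, and $N\le R$ by Eq. (2.6). If $R<r$, then $N\le r_-$. With Eq. (2.7), this gives
$$
\sum_Aw_Ag_A\le\mathbb EN\le r_-+(W-r_-)\Pr(R\ge r).
$$
Thus $\Pr(R\ge r)\ge\zeta(r)$. Monotonicity in $r$ and Eq. (2.1) give Eq. (2.4). ∎

From now on $E$ is a normed space. Fix an injective linear map $L:\mathbb R^d\to E$ and put
$$
Z\sim N(0,I_d),\qquad G\equiv LZ,\qquad m\equiv\mathbb E\|G\|.
$$
We write $|\cdot|$ for the Euclidean norm and $Q(x)\equiv\Pr(Z_1\ge x)$.

For each $h\in\mathbb R^d$, choose a measure $\pi_h$ on $\Theta$ and a map $T_h$ such that
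$$
\pi_hT_h^{-1}\le\pi,\qquad\beta(T_h\theta)=\beta(\theta)+Lh\quad\pi_h\text{-almost everywhere}.\tag{2.8}
$$
Let $f$ and $f_h$ be densities of $\pi$ and $\pi_h$ with respect to a common measure $\mu$, and define
$$
g(h,\lambda)\equiv\int d\mu(\theta)\,\Pi\big(T_h\theta,\theta;f_h(\theta),\lambda f(\theta)\big).
$$
This number lies in $[0,1]$, does not depend on $\mu$, and is nondecreasing in $\lambda$. At $\lambda=1$ it is Tsang's function $g_1$. Example 4 shows that the extra odds factor $\lambda$ is necessary.

**Theorem 2.** *Let $\gamma\equiv\inf\{g(h,e^{|h|^2}):0<|h|^2\le3d\}$. The trees and flocks in Theorem 1 can be chosen so that $\zeta(r)\ge\gamma-435(r/m)^{2/3}$ for all $r>0$. Hence*
$$
\mathsf E\ge\mathsf Z\ge\int_0^\infty dr\,\dot D(r)\Big[\gamma-435\Big(\frac rm\Big)^{2/3}\Big]_+.\tag{2.9}
$$

*Proof. Step 1: a large tree.* This step is a version of Talagrand's tree and partition argument [11], with the labelled chaining of Ref. [12].

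Let $V\subset\mathbb R^d$ be finite. Consider trees of nested partitions of a subset of $V$, with weights $p_A$ as before. Call such a tree *separated* if every internal node has a scale $a_A>0$ and its children have centers $x_B$ with
$$
a_A\le|x_B-x_{B'}|\le8a_A\quad(B\ne B'),\qquad B\subseteq\mathrm{Ball}(x_B,a_A/4).\tag{2.10}
$$
Its *size* is $\sum_Ap_Aa_A\sqrt{\log M_A}$. The supremum $\tau(V)$ of these sizes is finite and monotone in $V$. We claim that
$$
\mathbb E\max_{v\in V}v\cdot Z\le24\,\tau(V).\tag{2.11}
$$

Let $r_j=4^{-j}\operatorname{diam}V$. We construct nested partitions in which each level-$j$ cell $K$ lies within distance $r_j$ of a center $x_K\in K$. Level 0 consists of $V$. To split $K$, set $K^{(1)}=K$. Choose $x_i\in K^{(i)}$ to maximize $\tau(K^{(i)}\cap\mathrm{Ball}(x_i,r_{j+2}))$. Make $K^{(i)}\cap\mathrm{Ball}(x_i,r_{j+1})$ a cell with center $x_i$ and label $i$. Remove it to obtain $K^{(i+1)}$, and continue until nothing is left.

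Let $K'$ be a level-$(j+2)$ cell inside the cell labelled $i$. For each $k\le i$, maximality gives
$$
\tau(K')\le\tau\big(K^{(k)}\cap\mathrm{Ball}(x_k,r_{j+2})\big).
$$
Trees in these $i$ sets can be joined under one root, since Eq. (2.10) holds at scale $r_{j+1}$. Therefore $\tau(K)\ge r_{j+1}\sqrt{\log i}+\tau(K')$, which for $i=1$ is just monotonicity. Telescoping along the cells containing any one point, with labels $i_1,i_2,\dots$, gives
$$
\sum_{j\ge1}r_j\sqrt{\log i_j}\le2\tau(V).\tag{2.12}
$$

For a level-$j$ cell $K$ with parent $K^*$, put $y_K=2(\sum_{k\le j}\log i_k)^{1/2}$. The increment $(x_K-x_{K^*})\cdot Z$ has standard deviation at most $r_{j-1}$. Its expected excess over $r_{j-1}y_K$ is therefore at most
$$
\tfrac12r_{j-1}e^{-y_K^2/2}=\tfrac12r_{j-1}\prod_{k\le j}i_k^{-2}.
$$
Over all cells these excesses sum to at most $\sum_jr_{j-1}2^{j-1}=2r_0$. Along any one chain, the thresholds $r_{j-1}y_K$ sum to at most $\frac{32}3\sum_kr_k\sqrt{\log i_k}\le\frac{64}3\tau(V)$. A two-point tree shows that $r_0\sqrt{\log2}\le\tau(V)$. Since $(v-x_V)\cdot Z$ is the sum of the increments along the chain of $v$, Eq. (2.11) follows.

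Choose finitely many linear functionals $u$ on $E$, of norm at most $1/2$, such that the vectors $v_u=L^*u$ are distinct and $\mathbb E\max_uv_u\cdot Z>0.48m$. By Eq. (2.11), these vectors contain a separated tree of size at least $m/50$. The corresponding functionals form a tree for Theorem 1, because $\|u-\bar u\|\le1$.

*Step 2: the flocks.* Let $\epsilon=(3200r/m)^{2/3}$. We may assume $\epsilon<1$, since otherwise the claim is trivial. At a node $A$, abbreviate $a=a_A$ and $M=M_A$, fix a child $B_1$, and set
$$
s=\frac{\sqrt{\epsilon\log M}}{8a},\qquad h_B=s(x_B-x_{B_1}),\qquad b_u(\theta)=u(\beta(\theta))+\frac s2|v_u-x_{B_1}|^2.
$$
Take $\Omega=\Theta$. Use $(\mathrm{id},f)$ for $B_1$ and $(T_{h_B},f_{h_B})$ for the other children. By Eq. (2.8),
$$
u(\beta(T_B\theta))-b_u(\theta)=-\frac s2|v_u-x_B|^2+\frac s2\big(|x_B|^2-|x_{B_1}|^2\big).
$$
The distance $|v_u-x_B|$ is at most $a/4$ for $u\in B$ and at least $3a/4$ for $u\in A\setminus B$. So Eq. (2.3) holds with $t_A=sa^2/4=a\sqrt{\epsilon\log M}/32$. It follows that
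$$
W\ge\sqrt\epsilon\,m/3200=r/\epsilon.
$$

*Step 3: the testing errors.* We compare each hypothesis with a reference one, as in Ref. [5]. Equation (2.10) and a volume comparison give $M\le17^d$, so $|h_B|^2\le\epsilon\log M\le3d$. Put $\lambda=M^\epsilon\ge e^{|h_B|^2}$. Every decision rule satisfies
$$
\sum_Bf_BP_{T_B\theta}(\delta\ne B)\ge\sum_{B\ne B_1}\big[f_BP_{T_B\theta}(\delta\ne B)+\lambda fP_\theta(\delta=B)\big]-(\lambda-1)f.
$$
Each bracket is at least $\Pi(T_B\theta,\theta;f_B,\lambda f)$. Minimizing over $\delta$ and integrating,
$$
g_A\ge\gamma-\frac{M^\epsilon-1}{M-1}\ge\gamma-\epsilon.
$$
Hence $\zeta(r)\ge\gamma-\epsilon-r/W\ge\gamma-2\epsilon$, and $2\cdot3200^{2/3}<435$. ∎

*Remark 1.* Suppose that $\pi_h(d\theta)P_{T_h\theta}(dy)$ is a probability measure with density $\ell_h$ relative to the law of $(X,Y)$. Then
$$
1-g(h,\lambda)=\mathbb E(\ell_h-\lambda)_+.\tag{2.13}
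$$
For $\lambda>1$ we have $(\ell-\lambda)_+\log\lambda\le\ell\log\ell-\ell+1$. So the relative-entropy bound $\mathbb E\ell_h\log\ell_h\le\kappa|h|^2$ implies $\gamma\ge1-\kappa$. Taking $\kappa=1/2$ and $D(x)=x$ gives the estimation counterpart, for norms, of the result of Ref. [8]. The idea of decomposing a supremum into statistical errors appears in Refs. [8, 9], with least-squares errors in place of Eq. (2.6).

Theorem 2 does not capture the exponentially small probability with which a high-dimensional Gaussian vector falls in a small ball. The next theorem does, by a separate argument that uses all values of $\lambda$.

**Theorem 3.** *For $\alpha>1$, let*
$$
J_\alpha(h)\equiv\alpha(\alpha-1)\int_0^\infty d\lambda\,\lambda^{\alpha-2}[1-g(h,\lambda)].
$$
*Assume that*
$$
\liminf_{\alpha\to\infty}J_\alpha(z/\alpha)\le e^{|z|^2/2}\quad\text{for all }z\in\mathbb R^d.\tag{2.14}
$$
*This holds, in particular, if every $g(h,\lambda)$ is at least the minimum error for testing $N(h,I)$ against $N(0,I)$ with weights $(1,\lambda)$. Then, with a universal constant $C$, every estimator satisfies*
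$$
\Pr(R\le r)\le\Pr(\|G\|\le Cr)\quad\text{for all }r>0,\qquad\mathsf E\ge\mathbb ED(\|G\|/C).\tag{2.15}
$$

*Proof.* Besides Prékopa's theorem and the Gaussian logarithmic Sobolev and isoperimetric inequalities [13], we use three results.

- **(a)** Van Handel [14, Theorem 1.1], strengthening a theorem of Talagrand: there is a universal $c\ge1$ such that, if $\mathbb Ee^{z\cdot S}\le e^{|z|^2/2}$ for all $z$, then $\mathbb E\psi(S/c)\le\mathbb E\psi(Z)$ for all convex $\psi$.
- **(b)** Hargé [15]: if $\tilde Z$ has an even log-concave density relative to the law of $Z$, then $\mathbb E\psi(\tilde Z)\le\mathbb E\psi(Z)$ for all convex $\psi$.
- **(c)** Cordero-Erausquin, Fradelizi, and Maurey [16]: for any norm, $y\mapsto\log\Pr(\|Z\|\le e^y)$ is concave.

We also use the identity
$$
\ell^\alpha=\alpha(\alpha-1)\int_0^\infty d\lambda\,\lambda^{\alpha-2}(\ell-\lambda)_+.\tag{2.16}
$$
It shows that the Gaussian testing errors give $J_\alpha(h)=e^{\alpha(\alpha-1)|h|^2/2}$, which proves the stated sufficient condition.

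*Step 1: from tests to a score.* Let $\xi=\check\beta(Y)-\beta(X)$. For a Borel set $\mathcal B$, consider the rule that chooses $T_h\theta$ when $\check\beta-\beta(\theta)\in\mathcal B$. Equation (2.8) gives
$$
\Pr(\xi+Lh\notin\mathcal B)+\lambda\Pr(\xi\in\mathcal B)\ge g(h,\lambda).
$$
Let $\varpi(x)$ be the lexicographically smallest minimizer of $z\mapsto\|x-Lz\|$. This Borel map satisfies $\varpi(x+Lh)=\varpi(x)+h$ and $\|L\varpi(x)\|\le2\|x\|$. Put $U=\varpi(\xi)$ and give $\mathbb R^d$ the norm $\|z\|\equiv\|Lz\|$. Then $\|U\|\le2R$ and, for Borel $\mathcal B\subseteq\mathbb R^d$,
$$
\Pr(U+h\in\mathcal B)-\lambda\Pr(U\in\mathcal B)\le1-g(h,\lambda).\tag{2.17}
$$
With $F(r)\equiv\Pr(\|Z\|\le r)$ and $C_0\equiv5ec$, we will prove
$$
\Pr\big(\|U\|\le r/(18C_0)\big)\le F(r).\tag{2.18}
$$
This gives the theorem with $C=36C_0$.

Adding independent Gaussian noise to $U$ preserves Eq. (2.17). Since $F$ is continuous, Eq. (2.18) survives the limit of vanishing noise. We may therefore assume that $U$ has a smooth positive density $\nu$ with integrable gradient.

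Equation (2.17) bounds $\mathbb E(\nu(U-h)/\nu(U)-\lambda)_+$ by $1-g(h,\lambda)$. So Eq. (2.16) gives
$$
\mathbb E\big[(\nu(U-h)/\nu(U))^\alpha\big]\le J_\alpha(h).
$$
Take $h=z/\alpha$ and let $\alpha\to\infty$. By Fatou's lemma and Eq. (2.14), the score $S\equiv-\nabla\log\nu(U)$ satisfies the hypothesis of (a).

*Step 2: Laplace transforms.* We claim that, for every norm on $\mathbb R^d$,
$$
\mathbb Ee^{-\|U\|}\le\mathbb Ee^{-\|Z\|/C_0}.\tag{2.19}
$$
For $s\ge0$ define
$$
\phi_s(x)=-\log\mathbb Ee^{-\|x+sZ\|},\qquad H(s)=-\log\mathbb Ee^{-\phi_s(U)},\qquad H_0(s)=\phi_s(0).
$$
The function $\phi_s$ is even, convex by Prékopa's theorem, and 1-Lipschitz for $\|\cdot\|$. In particular, $\phi_s\ge H_0(s)$ and $H\ge H_0$. For $s>0$, the function $e^{-\phi_s}$ is a Gaussian convolution, so $\nabla^2\phi_s\le s^{-2}I$. Evaluating $\phi_s$ at $x-s^2\nabla\phi_s(x)$ then gives
$$
\tfrac12s^2|\nabla\phi_s|^2\le\phi_s-H_0(s).
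$$
Introduce the convex function $\psi_s(z)=\min_w\{s\|w\|+|z-w|^2/2\}$. Split $z=w+(z-w)$, and use the Lipschitz bound on the first part and Young's inequality on the second. This yields
$$
s\nabla\phi_s(x)\cdot z\le\psi_s(z)+\phi_s(x)-H_0(s).\tag{2.20}
$$

Let $\mathbb E_s$ denote expectation weighted by the probability density $e^{H(s)-\phi_s(U)}$. The heat equation $\partial_se^{-\phi_s}=s\Delta e^{-\phi_s}$ and integration by parts give
$$
H'(s)=s\,\mathbb E_s[\nabla\phi_s(U)\cdot S].
$$
By Jensen's inequality and (a),
$$
\mathbb E_s\big[\tfrac12\psi_s(S/c)+\phi_s(U)-H(s)\big]\le\log\mathbb Ee^{\psi_s(S/c)/2}\le\Lambda(\tfrac12),
$$
where $\Lambda(a)\equiv\log\mathbb Ee^{a\psi_s(Z)}$. Combine this with Eq. (2.20) at $z=S/c$ and with $\phi_s\ge H_0$ to obtain
$$
H'\le2c\big[\Lambda(\tfrac12)+H-H_0\big].\tag{2.21}
$$

We bound $\Lambda(\frac12)$ by Herbst's argument. The gradient of $\psi_s$ is $z-w$ at the minimizing $w$, so $|\nabla\psi_s|^2\le2\psi_s$. The logarithmic Sobolev inequality therefore gives $a\Lambda'-\Lambda\le a^2\Lambda'$. Thus $(1-a)\Lambda(a)/a$ is nonincreasing, and $\Lambda(\frac12)\le\mathbb E\psi_s(Z)$.

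Let $\tilde Z$ have Lebesgue density proportional to $e^{-s\|z\|-|z|^2/2}$. Then $H_0'(s)=\mathbb E\|\tilde Z\|$, and integration by parts gives $\mathbb E|\tilde Z|^2+s\mathbb E\|\tilde Z\|=d$. The function
$$
|z|^2/2-\psi_s(z)=\max_w\{z\cdot w-|w|^2/2-s\|w\|\}
$$
is convex. Applying (b) to it and using $\psi_s\le s\|\cdot\|$,
$$
\mathbb E\psi_s(Z)\le\mathbb E\psi_s(\tilde Z)+\tfrac12\big(d-\mathbb E|\tilde Z|^2\big)\le\tfrac32sH_0'(s).
$$
Equation (2.21) becomes
$$
(H-H_0)'\le2c(H-H_0)-(1-3cs)H_0'.
$$
Multiply by $e^{-2cs}$ and integrate from $0$ to $s_1=1/(5c)$. On this interval $e^{-2cs}(1-3cs)\ge1-5cs$. Since $H\ge H_0$, $H_0'\ge0$, and $H_0(0)=0$,
$$
H(0)\ge\int_0^{s_1}ds\,(1-5cs)H_0'(s)=\frac1{s_1}\int_0^{s_1}ds\,H_0(s).
$$
Finally, $e^{-H_0(e^y)}=\int dx\,e^{x-e^x}F(e^{x-y})$ is log-concave in $y$ by (c) and Prékopa's theorem. The mean of $\log s$ on $[0,s_1]$ is $\log(s_1/e)$. Jensen's inequality now gives $H(0)\ge H_0(s_1/e)$, which is Eq. (2.19).

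*Step 3: small and moderate radii.* Let $r_*$ be the median of $\|Z\|$ and let $\varsigma=\max_{|z|=1}\|z\|$. By duality there is a unit vector $n$ with $\|z\|\ge\varsigma|n\cdot z|$ for all $z$. Hence $Q(r_*/\varsigma)\le1/4$. Gaussian isoperimetry gives
$$
1-F(r_*+x)\le Q(x/\varsigma)\quad(x\ge0),\tag{2.22}
$$
so $F(2r_*)\ge3/4$.

Fix $r\le r_*$, and let $a$ be the slope of a supporting line of $\log F(e^y)$ at $y=\log r$. By (c), $a\ge\log_2(3/2)>1/2$, and $F(x)\le F(r)(x/r)^a$ for all $x>0$. Apply Markov's inequality and Eq. (2.19) to the norm $\kappa C_0\|\cdot\|$ with $\kappa=9a/r$:
$$
\Pr\Big(\|U\|\le\frac r{9C_0}\Big)\le e^a\int_0^\infty dx\,e^{-x}F(x/\kappa)\le F(r)\frac{e^a\Gamma(a+1)}{(9a)^a}\le F(r).
$$
The last step uses $\Gamma(a+1)\le(a+1)^a\le(3a)^a$. This proves Eq. (2.18) for $r\le r_*$. For $r_*<r\le2r_*$, the same estimate at $r_*$ bounds the left side of Eq. (2.18) by $1/2\le F(r)$.

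*Step 4: large radii.* Define $b(x)$ by $\Pr(n\cdot U>x)=Q(b(x))$, choosing the sign of $n$ so that $b(0)\le0$. Let $\varphi=-Q'$. The density of $n\cdot U$ at $x$ is
$$
\varphi(b)b'(x)=\mathbb E[n\cdot S\,\mathbf 1_{n\cdot U>x}]\le c\big[bQ(b)+\mathbb E(Z_1-b)_+\big]=c\varphi(b),
$$
where the inequality uses (a). Thus $b(x)\le cx$ for $x\ge0$. For $r>2r_*$, Eq. (2.22) gives
$$
\Pr\big(\|U\|>r/(2c)\big)\ge Q\big(r/(2\varsigma)\big)\ge1-F(r).
$$
Since $2c\le18C_0$, this completes the proof of Eq. (2.18). ∎

*Remark 2.* Theorems 2 and 3 are sharp up to their constants for every $E$ and $L$. Take $X\sim N(0,2I)$, $P_\theta=N(\theta,2I)$, $\beta(\theta)=L\theta$, and $T_h\theta=\theta+h$. Then $g$ equals the Gaussian testing error, $\gamma\ge1/2$, and the error of the posterior mean is distributed as $G$.

*Remark 3.* Because the constants do not depend on $d$, both theorems extend to an almost surely convergent Gaussian series in $E$. Apply them to the partial sums and pass to the limit, using the infimum of the values of $\gamma$ in Theorem 2.

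## III. Examples

**Example 1.** Let $E=\mathbb R$, and take $\Phi_t,T_t,f,f_t$ as in Ref. [4, Theorem 1], so that $\beta(T_t\theta)\ge\beta(\theta)+t$. Use the two leaves $u_\pm(x)=\pm x$, with
$$
\Omega=\Phi_t,\quad(T_-,f_-)=(\mathrm{id},f),\quad(T_+,f_+)=(T_t,f_t),\quad b_\pm=\pm(\beta+t/2).
$$
Equations (2.2) and (2.3) hold with margin $t$. At $r=W=t/2$ we have $r_-=0$ and $\zeta(t/2)=g_1(t)$. Equation (2.4) becomes
$$
\mathsf E\ge\frac12\int_0^\infty dt\,\dot D(t/2)\,\mathcal Vg_1(t),
$$
which is exactly Tsang's bound $\mathsf Z_1$.

**Example 2.** Consider the vector version of the norm-estimation problem in Ref. [4]. Let $\theta=(\theta_1,\dots,\theta_d)$ have independent blocks, each uniform on the ball of radius $R_0$ in $\mathbb R^k$. Let
$$
P_\theta=N(\theta,\sigma^2I),\qquad\beta(\theta)=(|\theta_1|,\dots,|\theta_d|),
$$
with any norm on $E=\mathbb R^d$. Take $L=\sigma I$, and let $T_h$ change the radius of block $i$ by $\sigma h_i$. Let $\pi_h$ be the prior with its radii shifted back, restricted to positive radii. The relative entropy of these shifts is infinite because the supports differ. However, for $R_0\ge4kd\sigma$ and $|h|^2\le3d$,
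$$
\int d\mu\min\{f,f_h\}=\prod_i\Big(1-\frac{\sigma|h_i|}{R_0}\Big)^k\ge1-\frac{\sqrt3\,kd\sigma}{R_0}\ge\frac12.
$$
Also $|T_h\theta-\theta|=\sigma|h|$, so the inequality of Remark 1 gives $\Pi(T_h\theta,\theta;1,e^{|h|^2})\ge1/2$. Thus $\gamma\ge1/4$. By Theorem 2, $R$ is at least a universal multiple of $\sigma\mathbb E\|Z\|$ with probability at least $1/8$. This order is correct in the limit $\sigma/R_0\to0$, where the estimator $\check\beta_i=|Y_i|$ has $\mathbb ER/\sigma\to\mathbb E\|Z\|$.

For comparison, apply Tsang's theorem to any 1-Lipschitz real function of $\beta$. Every admissible map has $|T_t\theta-\theta|\ge t/\varsigma$, where $\varsigma=\max_{|z|=1}\|z\|$. Hence $g_1(t)\le2Q(t/(2\sigma\varsigma))$ and $\mathsf Z_1\le\mathbb ED(\sigma\varsigma|Z_1|)$. The gain $\mathbb E\|Z\|/\varsigma$ is unbounded. It has order $\sqrt{\log d}$ for the maximum norm and $\sqrt n$ for the operator norm on $n\times n$ arrays.

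A tree adapted to the norm can give much better constants. For the maximum norm with $d\ge2$, use one internal node whose leaves are the $2d$ signed coordinates. Let leaf $\pm i$ change radius $i$ by $\pm t$, and take $b_u=u\circ\beta$. The margin is $t$. The hypotheses are biorthogonal signals, with equal-prior error probability $\Pr(\max_{i<d}|Z_i|-Z_d>t/\sigma)$. Since $\int d\mu\min_Bf_B\to1$ as $t/R_0\to0$, Eq. (2.5) and Fatou's lemma give
$$
\liminf_{\sigma/R_0\to0}\frac{\mathbb ER}\sigma\ge\mathbb E\max_{i<d}|Z_i|\ge\Big(1-\frac1d\Big)\mathbb E\|Z\|_\infty.
$$

**Example 3.** Let $X\sim N(0,\Sigma)$ with $\Sigma$ invertible, and let $\beta(\theta)=\theta$. Observe conditionally independent bits whose vector of log-odds $\eta(\theta)$, not necessarily differentiable, satisfies
$$
|\eta(\theta+v)-\eta(\theta)|^2\le4v^\top Kv
$$
for a positive semidefinite matrix $K$. Take $L=(K+\Sigma^{-1})^{-1/2}$ and $T_h\theta=\theta+Lh$.

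The function $\log(1+e^x)$ is convex with second derivative at most $1/4$. A change $x$ in the log-odds of one bit therefore contributes a factor at most $e^{\alpha^2x^2/8}$ to the $\alpha$th moment of the likelihood ratio. Including the prior, Eqs. (2.13) and (2.16) give $J_\alpha(h)\le e^{\alpha^2|h|^2/2}$. By Theorem 3, $R$ stochastically dominates $\|G\|/C$ with $G\sim N(0,(K+\Sigma^{-1})^{-1})$. This holds for every estimator, norm, dimension, and sample size.

**Example 4.** The tests with $\lambda=1$ do not suffice for Theorems 2 and 3. Let $V$ have independent coordinates with density proportional to the central lobe of $\cos^2(x/2)$. Its Fisher information matrix is $I$, so the total variation distance between $V$ and $V+h$ is at most $|h|/2$. Let $X=\chi V$, where $\chi$ is the length of an independent standard Gaussian vector in $\mathbb R^3$. With no data, $\beta(\theta)=\theta$, and $L=I$,
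$$
g(h,1)\ge\mathbb E\Big(1-\frac{|h|}{2\chi}\Big)_+=2Q(|h|/2).
$$
The equality holds because $\chi$ times an independent uniform variable on $[0,1]$ is half-normal. Every such test is thus at least as hard as in Remark 2. Yet the estimator $0$ has maximum-norm error below $4\chi$ in every dimension, whereas $\mathbb E\|Z\|_\infty\sim\sqrt{2\log d}$.

**Example 5.** A relative-entropy bound does not suffice for Theorem 3. Let $X\sim N(0,2I)$, $\beta(\theta)=\theta$, and $L=I$. With probability $\epsilon$, observe $X$ in Gaussian noise of covariance $2\epsilon I$, and otherwise observe nothing. Then $\mathbb E\ell_h\log\ell_h=|h|^2/2$. Reporting the observation gives a Euclidean error at most $2\sqrt{\epsilon d}$ with probability at least $\epsilon/2$. But $\Pr(|Z|\le2C\sqrt{\epsilon d})\to0$ as $d\to\infty$ whenever $2C\sqrt\epsilon<1$. So Eq. (2.15) fails for every fixed $C$.

## IV. Geometric picture

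In the picture of Ref. [4], a flock crosses the level sets of one real function, and a wrong decision certifies an error of half the distance crossed. A norm has many supporting functionals, and the one that attains the error depends on the data. The tree locates that functional by successive choices. At each node the flock branches, with one branch for each child, and a wrong decision shows that this child falls short of its parent by the margin. Equation (2.6) adds these shortfalls over all scales.

The directions easily confused by a single test form the ellipsoid $\{Lh:|h|\le1\}$. In the Gaussian model a scalar bound sees only the radius of this ellipsoid in the chosen norm, whereas the tree recovers its Gaussian mean norm $m$. A node with $M$ children can move its hypotheses a distance of order $\sqrt{\log M}$, at the price of odds that are a power of $M$. This is the origin of the choice $\lambda=e^{|h|^2}$ in Theorem 2. For a real parameter, Gaussian testing errors give Eq. (2.15) with $C=1$ through Example 1. We have not determined the best $C$ for general norms.
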